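# One-Shot Perfect Secret Keys Approach the Asymptotic Capacity of Finite Linear Sources over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest key that $m$ users can generate from one sample of a finite linear source over $\mathbb F_q$, with zero error, perfect secrecy and unlimited public discussion. Deterministic linear schemes give at most $q^{\lfloor C_S\rfloor}$ key values, where $C_S$ is the asymptotic secrecy capacity, and this limit was expected to hold for general schemes. We show that private randomization and one nonlinear message remove the floor. For fixed $m$ and $q\to\infty$, the largest key has $(1-o(1))q^{C_S}$ values, uniformly over all sources of all dimensions. The gain can be a factor $(1-o(1))q^{(m-2)/(m-1)}$. We also show that randomization is necessary over prime fields, and that the threshold on the field size must be at least exponential in $m$.

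## I. Introduction

Secret key agreement by public discussion goes back to Maurer [1] and to Ahlswede and Csiszár [2]. Csiszár and Narayan [3] found the multiterminal secrecy capacity $C_S$, the best key rate from a long sequence of samples with vanishing error and leakage.

For some sources, a suitable finite block of samples attains this rate with no error and no leakage. Nitinawarat and Narayan [5] showed this for pairwise independent networks, and Chan [6] for finite linear sources. Mukherjee, Chatterjee and Sethi [7] recently gave explicit schemes for classes of hypergraphical sources. All these schemes realize a fractional capacity by coding over several samples.

The problem is harder when there is only one sample. Courtade and Halford [8] treated hypergraphical sources in this setting. Using results on data exchange [9], [10], Chan, Kashyap, Vippathalla and Zhou [11] obtained the key length $\lfloor C_S\rfloor$ for finite linear sources under linear discussion. They concluded that private randomization is unnecessary, and expected both conclusions to extend to nonlinear discussion [11, Sec. V]. Over an extension field, one can reduce the rounding loss by splitting symbols over a subfield, a device used in [8] to shorten the discussion. The key size is then still a power of the characteristic, and nothing is gained over a prime field.

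In this paper, we determine the one-shot perfect key length to within $o(1)$ bits for a fixed number of users and a growing field. It is the full asymptotic capacity, including the fractional part. After a linear reduction, each user announces one symbol masked by private noise. The noise sets must form nearly perfect packings for all the decoders at once, and their construction is the main work.

We draw on several earlier ideas. Forming fractional dimensions from integer combinations of generic elements is familiar from real interference alignment [12]. Lemma 3 is an instance of a standard argument about stable representations (see King [13]). The packings use the cyclic lattice approximation of Paz and Schnorr [14], and a change of alphabet in the spirit of Kabatyanskii and Panchenko [15].

Section II defines the model and Section III solves a three-user example. Section IV states the results, and Section V lists what remains open. The main proofs are in the appendix.

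## II. Problem formulation

Random variables are set in sans serif. Entropies are to base $q$, and $r(S):=\sum_{i\in S}r_i$ for any vector $r$. The set of users is $V=\{1,\dots,m\}$, with $m\ge2$. A scheme has the following phases.

**One-shot private observation:** A vector $\mathsf x$ is uniform on $\mathbb F_q^\ell$. The observation $\mathsf z_i$ of user $i$ consists of the values at $\mathsf x$ of a space $Z_i$ of linear forms. Put $Z_S:=\sum_{i\in S}Z_i$ and $H(S):=H(\mathsf z_S)=\dim Z_S$. Let $N_S$ be the common kernel of the forms in $Z_S$. Without loss of generality, $N_V=0$.

**Private randomization:** User $i$ draws a finitely valued $\mathsf u_i$ with any distribution. These variables and $\mathsf x$ are mutually independent.

**Public discussion:** The users broadcast finitely many messages. Each is a function of the sender's $(\mathsf z_i,\mathsf u_i)$ and the earlier messages. The transcript is $\mathsf f$. In contrast to [11], messages need not be linear.

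**Secret key agreement:** The key $\mathsf K$ must be a function of $(\mathsf z_i,\mathsf u_i,\mathsf f)$ for every $i$. It must be exactly uniform on its alphabet $K$ and independent of $\mathsf f$.

Let $\kappa$ be the largest achievable $|K|$. The asymptotic capacity is [3], [4]
$$C_S=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}H(C)-H(V)}{|\mathcal P|-1},\tag{1}$$
where $\mathcal P$ ranges over the partitions of $V$ into at least two parts. This formula holds for every finite source, and adjoining the $\mathsf u_i$ to the observations does not change it. A one-shot scheme can be repeated independently, so
$$\kappa\le q^{C_S}.\tag{2}$$

## III. Motivating Example

Let three users observe symbols that are uniform subject to $\mathsf z_1+\mathsf z_2+\mathsf z_3=0$. Then $C_S=1/2$, so $\lfloor C_S\rfloor=0$.

Suppose $q$ is prime and let $k=\lfloor\sqrt q\rfloor$. Users 1 and 2 draw $\mathsf n_1,\mathsf n_2$ uniformly from $\{0,\dots,k-1\}$ and announce
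$$\mathsf f_1=\mathsf z_1-\mathsf n_1,\qquad \mathsf f_2=\mathsf z_2-k\mathsf n_2 .$$
This pair is independent of $(\mathsf n_1,\mathsf n_2)$. User 3 computes $-(\mathsf z_3+\mathsf f_1+\mathsf f_2)=\mathsf n_1+k\mathsf n_2$, which determines both numbers because $k^2\le q$. User 3 then announces $\mathsf n_1+\mathsf n_2\bmod k$. Now $\mathsf n_1$ is a perfect key, and (2) gives $\kappa=\lfloor\sqrt q\rfloor$.

Over $\mathbb F_4=\{0,\omega,\omega^2,\omega^3\}$, even linear discussion gives a key. Each user draws a uniform bit $\mathsf n_i$ and announces $\mathsf z_i+\mathsf n_i\omega^i$. The transcript reveals the three bits exactly up to simultaneous complementation, so $\mathsf n_1$ is a perfect key. This scheme is allowed in [11]. Theorems 1 and 2 there therefore need the randomization to be uniform over $\mathbb F_q$, as their proof implicitly assumes.

Both schemes exploit the single equation that defines this source. In general, each user faces a different system of equations with arbitrary coefficients, and the same noise must suit all of them.

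## IV. Main results

Over large fields, the bound (2) is asymptotically attained by every source.

**Theorem 1.** *For every $m\ge2$ and $\epsilon>0$ there is $q_0(m,\epsilon)$ such that every finite linear source with $m$ users over a field of order $q\ge q_0(m,\epsilon)$ satisfies*
$$(1-\epsilon)\,q^{C_S}\le\kappa\le q^{C_S}.$$
*In the scheme achieving the lower bound, all messages but the last are linear over the prime subfield.*

**Corollary 1.**

1. *For each $m$ there is a constant $c_m$ such that $\kappa\ge q^{C_S}/c_m$ for every $m$-user finite linear source over every field.*
2. *For a fixed finite linear source, the longest perfect key from $n$ independent samples has $nC_S\log_2q-o(1)$ bits as $n\to\infty$.*

*Proof.* The theorem is proved in Appendices A and B. Part 2 follows because $n$ samples form one sample over $\mathbb F_{q^n}$ with the same ranks.

For part 1, it suffices to treat $q<q_0(m,1/2)$. By [3], there are rates $r_i\ge0$ with $r(V)=\ell-C_S$ and $\dim N_S\le r(V\setminus S)$ for all $S\neq\emptyset$. Choose $\lceil r_i\rceil+m$ random forms from each $Z_i$. A vector $x$ with $\{i:x\in N_i\}=S\notin\{\emptyset,V\}$ is annihilated by all of them with probability at most $q^{-r(V\setminus S)-m}$. By a union bound, some choice annihilates no such $x$. Announcing these forms lets everyone recover $\mathsf x$, and complementary forms give a key of size at least $q^{C_S-m(m+1)}$. ∎

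Theorem 1 shows how far the key size $q^{\lfloor C_S\rfloor}$ can be improved. By (1), the fractional part of $C_S$ is at most $(m-2)/(m-1)$. The source $\mathsf z_i=\mathsf x_1+a_i\mathsf x_2$, with distinct $a_i$, has exactly this capacity. For fixed $m$ and $q\to\infty$, it yields a perfect key with $(1-o(1))q^{(m-2)/(m-1)}$ values, although $\lfloor C_S\rfloor=0$.

The next result shows that neither the randomization nor the dependence on $m$ can be dropped.

**Theorem 2.**

1. *If $q$ is prime and every $\mathsf u_i$ is absent or is a uniform vector over $\mathbb F_q$, then $|K|\le q^{\lfloor C_S\rfloor}$ under arbitrary discussion.*
2. *For every $q$, some source with $q+2$ users has $C_S=1$ and $\kappa=1$. Hence $c_m\ge m-2$ whenever $m-2$ is a prime power.*
3. *For $m\ge3$, necessarily $q_0(m,1/4)>2^{m-2}$.*

*Proof.* See Appendix C. ∎

By part 1, the source of Section III gives no key over a prime field without randomization. By part 2, the achievability of $\lfloor C_S\rfloor$ in [11, Theorem 2] requires a condition on the field size.

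## V. Extensions

Our proof uses compactness and gives no explicit value of $q_0(m,\epsilon)$. It remains open how fast the best $c_m$ grows, and in particular whether it is polynomial in $m$.

We have not minimized the length of the discussion. The characterization of communication complexity in [11] concerns keys of length $\lfloor C_S\rfloor$, so that question arises again for the longer keys obtained here. We also do not know whether the last, nonlinear message can be avoided in Theorem 1.

## Appendix

### A. Proof of Theorem 1

Write $\gamma=C_S$ and $Q=m!$. If the theorem fails, there is a sequence of $m$-user sources with $q\to\infty$ and $\kappa/q^\gamma$ bounded away from 1. Along a subsequence, the characteristic $p$ is constant or tends to infinity. In the latter situation, regard each source as linear over $\mathbb F_p$, which preserves $\kappa$ and $q^\gamma$. This leaves two cases:

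- **Case I:** $q=p\to\infty$.
- **Case II:** $q=p^e$, with $p$ fixed and $e\to\infty$.

Throughout, $q$ is sufficiently large.

#### Step 1: Linear reduction

Suppose $H(\{i\})\ge\gamma+1$. Since $q>2^m$, some $w\in Z_i$ lies outside every $Z_S$ that does not contain $Z_i$. User $i$ announces $w(\mathsf x)$. After a public translation, the users hold a linear source on $\ker w$, independent of this message, with
$$H'(S)=H(S)-\mathbf 1[Z_i\subseteq Z_S].$$

We check that the capacity is unchanged. Let exactly $t\ge1$ parts $C$ of a partition $\mathcal P$ satisfy $Z_i\subseteq Z_C$. The numerator in (1) changes by $1-t\le0$, so the capacity does not increase. Merging these parts gives a partition $\mathcal P'$, possibly with one part, and lowers the sum of entropies by at least $(t-1)H(\{i\})$. Hence
$$\begin{aligned}\sum_{C\in\mathcal P}(H'(C)-\gamma)&\ge\sum_{C\in\mathcal P'}(H(C)-\gamma)+(t-1)(H(\{i\})-\gamma)-t\\&\ge H(V)-\gamma-1=H'(V)-\gamma,\end{aligned}$$
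and the capacity does not decrease.

By (1), $H(\{i\})\ge\gamma$ always holds. Repeating the reduction, we may assume $H(\{i\})=\lceil\gamma\rceil$ for all $i$. If $\gamma$ is an integer, the singleton partition forces $H(V)=\gamma$, and $\mathsf x$ itself is a key of size $q^\gamma$. So assume $\gamma\notin\mathbb Z$.

The Dilworth truncation $\hat H(S):=\min_{\mathcal P}\sum_{C\in\mathcal P}(H(C)-\gamma)$, taken over all partitions of $S$, is submodular. Its increments along any ordering of $V$ form a vector $r$ with $r(S)\le\hat H(S)$ and $r(V)=\hat H(V)=\ell-\gamma$ [16]. Such a vector satisfies
$$0\le H(V)-H(V\setminus\{i\})\le r_i\le\lceil\gamma\rceil-\gamma,$$
and the first user in the ordering attains the upper bound. Average $m$ such vectors, with each user placed first once. The result has entries in $\frac1Q\mathbb Z$ and satisfies
$$0<r_i<1,\qquad r(V)=\ell-\gamma,\qquad \dim N_S\le r(V\setminus S)\quad(S\ne\emptyset).\tag{3}$$

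Call a nonempty $S$ *tight* if the last inequality is an equality, that is, if $r(S)=H(S)-\gamma$. The set $V$ is tight. By submodularity, a nonempty intersection of two tight sets is tight.

#### Step 2: Blocks and their codes

Choose forms $y_i\in Z_i$ and write $y=(y_i)_{i\in V}$. For $S\subseteq W\subseteq V$, let
$$N_{S,W}:=\{x\in N_S: y_i(x)=0\text{ for all }i\in W\}.$$
Rado's theorem [16] says that the largest rank obtained by choosing one vector from each of the subspaces $E_i$, $i\in I$, is $\min_{T\subseteq I}(\dim\sum_{i\in T}E_i+|I\setminus T|)$. Applied modulo $Z_S$, it gives for each pair $(S,W)$ a choice of $y$ with
$$\dim N_{S,W}=\max_{S\subseteq T\subseteq W}\big(\dim N_T-|W\setminus T|\big).$$
Each of these $3^m$ conditions is ensured by the nonvanishing of a minor of degree at most $m$ in the coefficients of $y$. Since $q>m3^m$, we can fix one $y$ satisfying all of them. For $S\ne\emptyset$, (3) then gives
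$$N_{S,W}=N_W\ \text{ if $W$ is tight},\qquad \dim N_{S,W}<r(V\setminus W)\ \text{ otherwise}.\tag{4}$$
Taking $S=\emptyset$ and using $\gamma>0$ gives
$$\operatorname{rank}(y_i:i\in W)>r(W)\qquad(W\ne\emptyset).\tag{5}$$
These strict inequalities have a gap of at least $1/Q$.

A *block* is a set $B=T\setminus S$, where $S\subsetneq T$ are tight and no tight set lies strictly between them. Its code is
$$\mathcal C_B:=\{(y_i(x))_{i\in B}:x\in N_S\},$$
which we pad with zeros to lie in $\mathbb F_q^V$. Let $\mathcal C_B[I]$ be the subcode supported in $I$.

**Lemma 1.** *We have $\dim\mathcal C_B=r(B)$, and $\dim\mathcal C_B[I]<r(I)$ for $\emptyset\ne I\subsetneq B$. In particular, the support of $\mathcal C_B$ is $B$.*

*Proof.* The space $\mathcal C_B[I]$ is the image of $N_{S,T\setminus I}$ under a map with kernel $N_{S,T}=N_T$. For nonempty $I\subseteq B$, the set $T\setminus I$ is tight exactly when $I=B$. Apply (4). ∎

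**Lemma 2.** *The code $\mathcal C_B$ depends only on $B$.*

*Proof.* Let $(S,T)$ and $(S',T')$ both give $B$, and put $S_0=S\cap S'$. Then $T\cap T'=S_0\cup B$ is tight. If $S_0$ were empty, $r(B)=H(B)-\gamma$ would not be an integer, contrary to Lemma 1. So $S_0$ is tight. The image of $N_{S_0}$ under $(y_i)_{i\in B}$ has dimension at most $\dim N_{S_0}-\dim N_{S_0\cup B}=r(B)$. It contains both codes, so it equals both. ∎

**Lemma 3.** *Let $B_1,\dots,B_t$ be distinct blocks and let $U$ be a subspace of $\prod_s\mathcal C_{B_s}$. Put $\pi_i(c^1,\dots,c^t):=(c^1_i,\dots,c^t_i)$. Then*
$$\dim U\le\sum_ir_i\dim\pi_iU .$$
*Equality holds only if $U$ is a product whose $s$-th factor is $0$ or $\mathcal C_{B_s}$ for each $s$.*

*Proof.* For $t=1$, apply Lemma 1 to the support of $U$. For $t>1$, let $U'=\{c\in U:c^t=0\}$, and let $U''$ be the projection of $U$ to the last factor. We have $\dim U=\dim U'+\dim U''$ and
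$$\pi_iU'\subseteq\{w\in\pi_iU:w_t=0\}.\tag{6}$$
Thus $\dim\pi_iU\ge\dim\pi_iU'+\dim\pi_iU''$, and the inequality follows by induction.

Suppose equality holds. Then $U'$ and $U''$ have the stated form, and (6) is an equality for every $i$ because $r_i>0$. We may assume $U''=\mathcal C_{B_t}$. Take any $s<t$ whose factor in $U'$ is zero. On $U$ we have $c^s=\varphi(c^t)$ for a linear map $\varphi$, and it remains to show that $\varphi=0$.

By equality in (6), $c^t_i=0$ implies $c^s_i=0$. Hence $\varphi(c)_i=\lambda_ic_i$ for some vector $\lambda$ with support $I\subseteq B_s\cap B_t$. Counting the image and the kernel of $\varphi$ gives
$$r(B_t)\le\dim\mathcal C_{B_s}[I]+\dim\mathcal C_{B_t}[B_t\setminus I].$$
If $I\neq\emptyset$, Lemma 1 makes the right side less than $r(B_t)$, since $I$ cannot equal both $B_s$ and $B_t$. So $I=\emptyset$. ∎

#### Step 3: The noise sets

Pass to a subsequence on which $r$, the family of tight sets and, in Case II, $e\bmod Q$ are constant. Fix a small $\epsilon>0$. Below, "constant" means independent of $q$ along this sequence. The factors implicit in $O(\epsilon)$ depend only on $m$.

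We define a ring $R$, sets $P_i\subseteq R^{d_i}$ and a notion of *short* vector. The constants $M$ and $\mu_i$ will be chosen in Lemma 5.

- **Case I.** Let $R=\mathbb Z$, $D=2m4^mQ$, $d_i=(1-r_i)D$ and $h=q^{1/D}$. Put $P_i=\{0,\dots,\lfloor(1-\epsilon)Mh\rfloor\}^{d_i}$. A vector is short if its entries have absolute value at most $h\ln q$.
- **Case II.** Let $R=\mathbb F_p$ and $d_i=(1-r_i)e+\mu_i$, where $\mu_i\equiv r_ie\pmod 1$. Put $P_i=\mathbb F_p^{d_i}$. All vectors are short.

In both cases, differences of elements of $P_i$ are short, and distinct short scalars remain distinct in $\mathbb F_q$. The number $\sigma$ of short scalars satisfies
$$\sigma^{d_i}=q^{1-r_i+o(1)},\qquad \sigma^{m4^m}\le q^{1/(2Q)+o(1)}.\tag{7}$$

Draw independent uniform $\theta_i\in\mathbb F_q^{d_i}$. For $v\in\prod_iR^{d_i}$, write $\theta v:=(\theta_i\cdot v_i)_{i\in V}$. For each block, define
$$\Lambda_B:=\{v: v_i=0\text{ for }i\notin B,\ \ \theta v\in\mathcal C_B\}.$$

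**Lemma 4.** *With probability $1-o(1)$, both of the following hold.*

*(a) If $v$ is short, $v_j=0$ and $\theta v\in y(N_j)$ for some $j$, then $\{i:v_i=0\}$ is tight.*

*(b) If $B_1,\dots,B_t$ $(t\ge1)$ are distinct blocks containing a user $j$, and $v^s\in\Lambda_{B_s}$ are short and nonzero, then $\sum_sv^s_j\ne0$.*

*Proof.* (a) Fix $j$ and a set $W\ni j$ that is not tight. By (7), at most $q^{|V\setminus W|-r(V\setminus W)+o(1)}$ short vectors have zero set $W$. For each of them, $\theta v$ is uniform on the coordinates outside $W$. It lies in $y(N_j)$ only if it lies in $y(N_{\{j\},W})$. By (4), this has probability at most $q^{r(V\setminus W)-1/Q-|V\setminus W|}$. Take a union bound.

(b) Fix $j$ and the blocks. Consider any nonzero short vectors $v^s$, supported in $B_s$, with $\sum_sv_j^s=0$. Let $\boldsymbol X_i$ be the matrix over $\mathbb F_q$ with rows $v_i^1,\dots,v_i^t$. Denote its column space by $Y_i\subseteq\mathbb F_q^t$ and its rank by $\tau_i$.

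The array $(\theta_i\cdot v_i^s)_{i,s}$ is uniform on $\prod_iY_i$. Let $U$ be the intersection of this space with $\prod_s\mathcal C_{B_s}$. Then $v^s\in\Lambda_{B_s}$ holds for all $s$ with probability $q^{\dim U-\sum_i\tau_i}$.

Suppose $\dim U\ge\sum_ir_i\tau_i$. By Lemma 3, $\pi_iU=Y_i$ for all $i$, and $U$ is a product of full or zero factors. No factor is zero, because no $v^s$ is zero. Every block contains $j$, so $Y_j=\mathbb F_q^t$. This is impossible, since the rows of $\boldsymbol X_j$ sum to zero. The probability is therefore at most $q^{-\sum_i(1-r_i)\tau_i-1/Q}$.

A matrix of rank $\tau$ is determined by $\tau$ independent rows and $\tau$ independent columns. Their positions can be chosen in $q^{o(1)}$ ways, and $t\le2^m$. By (7), the number of tuples with given ranks is at most
$$q^{o(1)}\prod_i\sigma^{\tau_id_i+t^2}\le q^{\sum_i(1-r_i)\tau_i+1/(2Q)+o(1)}.$$
A union bound completes the proof. ∎

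Part (b) lets us thin out the sets $P_i$ to suit all blocks at once. Given a compact abelian group $G_i$ and a set $\Omega_i\subseteq G_i$ of normalized Haar measure $\alpha_i$, draw a uniform $\xi_i\in G_i^{d_i}$, independently of everything else. Put
$$A_i:=\{n\in P_i:\xi_i\cdot n\in\Omega_i\}.$$

**Lemma 5.** *One can choose the constants $M$ or $\mu_i$, and constant $G_i$ and $\Omega_i$, so that the following hold.*

*(a) $\alpha_i|P_i|\ge(1-O(\epsilon))\,q^{1-r_i}$ for every $i$.*

*(b) With probability bounded away from zero, there is no block $B$ and nonzero $v\in\Lambda_B$ with $v_i\in A_i-A_i$ for all $i\in B$.*

*In Case I, $\Omega_i$ is an arc of $G_i=\mathbb R/\mathbb Z$. In Case II, $G_i$ is a finite $\mathbb F_p$-space.*

The proof is in Appendix B. Fix these choices. For $f\in\mathbb F_q^V$, define
$$\mathcal L(f):=\Big\{(x,n)\in\mathbb F_q^\ell\times\prod_iA_i:\ y(x)-\theta n=f\Big\}.$$

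**Lemma 6.** *With probability $1-o(1)$, every $f$ satisfies $|\mathcal L(f)|\ge(1-O(\epsilon))q^\gamma$.*

*Proof.* Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and let $\mathcal D=\{c\in\mathbb F_q^V:\sum_ic_iy_i=0\}$. The equation $y(x)=w$ has $q^{\ell-m}\sum_{c\in\mathcal D}\psi(c\cdot w)$ solutions.

Fix a real trigonometric polynomial $g=\sum_\eta\hat g(\eta)\eta$ on $\prod_iG_i$ that is at most the indicator of $\prod_i\Omega_i$ and has mean at least $(1-\epsilon)\prod_i\alpha_i$. In Case I it exists by uniform approximation of a continuous minorant. In Case II we take the indicator itself. Then
$$|\mathcal L(f)|\ge q^{\ell-m}\Big(\prod_i|P_i|\Big)\sum_\eta\sum_{c\in\mathcal D}\hat g(\eta)\psi(c\cdot f)\prod_i\Phi_i(\eta_i,c_i),\tag{8}$$
where
$$\Phi_i(\eta_i,c_i):=\frac1{|P_i|}\sum_{n\in P_i}\eta_i(\xi_i\cdot n)\,\psi(c_i\theta_i\cdot n).$$
These factors are independent for different $i$.

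If $(\eta_i,c_i)\ne(1,0)$, then $\mathbb E|\Phi_i|\le q^{-(1-r_i)+o(1)}$. Indeed, in Case I, $\Phi_i$ is a product of $d_i$ independent normalized geometric sums. Each has a frequency uniform on $\mathbb R/\mathbb Z$ or on $\frac1q\mathbb Z/\mathbb Z$, and hence mean modulus $O(h^{-1}\ln q)$. In Case II, $\Phi_i$ averages a uniformly random character of $P_i$, so $\mathbb E|\Phi_i|=p^{-d_i}$.

Fix $\eta$ and a nonempty set $W$. By (5), at most $q^{|W|-r(W)-1/Q}$ vectors $c\in\mathcal D$ have $\{i:(\eta_i,c_i)\ne(1,0)\}=W$. The nontrivial terms of the double sum in (8) therefore have expected total modulus at most $q^{-1/Q+o(1)}$. This total does not depend on $f$, and by Markov's inequality it is $o(1)$ with probability $1-o(1)$.

The trivial term is the mean of $g$, a positive constant. Lemma 5(a) and $r(V)=\ell-\gamma$ give the claim. ∎

#### Step 4: The scheme

For large $q$, some $(\theta,\xi)$ satisfies the conclusions of Lemmas 4, 5 and 6 together. Fix it. User $i$ draws $\mathsf n_i$ uniformly from $A_i$ and announces
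$$\mathsf f_i=y_i(\mathsf x)-\theta_i\cdot\mathsf n_i .$$
Given that these messages equal $f$, the pair $(\mathsf x,\mathsf n)$ is uniform on $\mathcal L(f)$.

Every user $j$ can recover this pair. To see this, let $(x,v)$ be the difference of two elements of $\mathcal L(f)$ that user $j$ cannot distinguish. Then $x\in N_j$, $v_j=0$ and $y(x)=\theta v$. By Lemma 4(a), $W=\{i:v_i=0\}$ is tight, and (4) gives $x\in N_W$.

If $W\ne V$, take a minimal tight set $T\supsetneq W$. The restriction of $v$ to the block $B=T\setminus W$ is a nonzero element of $\Lambda_B$, contrary to Lemma 5(b). Hence $W=V$, so $v=0$ and $x=0$.

All users thus know the index $\mathsf J$ of $(\mathsf x,\mathsf n)$ in a fixed enumeration of $\mathcal L(f)$. Let $k=\min_f|\mathcal L(f)|$. User 1 draws $\mathsf K$ uniformly from $\{0,\dots,k-1\}$ and announces $\mathsf J+\mathsf K\bmod|\mathcal L(f)|$. Since $\mathsf J$ is a one-time pad, $\mathsf K$ is a perfect key.

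Therefore $\kappa\ge(1-O(\epsilon))q^\gamma$ for large $q$. For small $\epsilon$, this contradicts the choice of the sequence. ∎

### B. Proof of Lemma 5

#### Case I

We use the supremum norm for vectors, and $\|\cdot\|$ for the distance to the nearest integer. By Mahler's compactness theorem [17], the lattices in $\mathbb R^d$ of covolume 1 with no nonzero vector of norm below $\delta>0$ have basis matrices in a compact set depending only on $d$ and $\delta$.

**Claim.** *For all sufficiently large integers $M$, depending only on $d,\delta,\epsilon$, every such lattice has a cyclic quotient of order at most $M^d$ in which no nonzero vector of norm at most $(1-\epsilon)M$ vanishes.*

By compactness, it suffices to treat bases $\boldsymbol E$ near a given $\boldsymbol E_0$. Choose an integer matrix $\boldsymbol L$ and an integer $a>0$ with $\boldsymbol E_0\boldsymbol L/a$ close to $(1-\epsilon/2)\boldsymbol I$. Write $\boldsymbol L=\boldsymbol U\boldsymbol\Delta\boldsymbol U'$ in Smith normal form. Let $\boldsymbol J$ have ones on the superdiagonal and zeros elsewhere, and set
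$$\boldsymbol L'=\boldsymbol U(\lfloor M/a\rfloor\boldsymbol\Delta+\boldsymbol J)\boldsymbol U'.$$
The middle factor has a minor of order $d-1$ equal to 1, so $\mathbb Z^d/\boldsymbol L'\mathbb Z^d$ is cyclic. For large $M$ and $\boldsymbol E$ near $\boldsymbol E_0$, the matrix $\boldsymbol E\boldsymbol L'/M$ is close to $(1-\epsilon/2)\boldsymbol I$. Hence the sublattice $\boldsymbol E\boldsymbol L'\mathbb Z^d$ has index at most $M^d$ and no nonzero vector of norm at most $(1-\epsilon)M$. This proves the claim.

**The lattices.** With probability $1-o(1)$, all $\theta_i$ are nonzero. Then $\Lambda_B$ has index $q^{|B|-r(B)}=h^{d(B)}$ in $\mathbb Z^{d(B)}$.

Let $\delta=4^{-m}/6$. By Lemma 1, the expected number of $v\in\Lambda_B$ with norm at most $\delta h$ and support $I\ne\emptyset$ is at most
$$(3\delta h)^{d(I)}q^{r(I)-|I|}=(3\delta)^{d(I)}\le3\delta .$$
There are at most $4^m$ pairs $(B,I)$. So with probability at least $1/2-o(1)$, the claim applies to every $h^{-1}\Lambda_B$ and Lemma 4(b) holds. Fix such a $\theta$.

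Take a constant $M\ge2/\epsilon$ large enough for the claim in all the dimensions $d(B)$. Put
$$M_i=M^{d_i},\qquad \alpha_i=\frac1{M_i+2},\qquad\Omega_i=[0,\alpha_i].$$
Then $\alpha_i|P_i|\ge(1-\epsilon)^{d_i+1}q^{1-r_i}$, which proves (a).

**Dividing the quotient among the users.** The claim gives homomorphisms $\chi_B:\Lambda_B\to\mathbb R/\mathbb Z$ whose images have order at most $\prod_{i\in B}M_i$. They vanish on no nonzero vector of norm at most $(1-\epsilon)Mh$. Number the users so that $M_1\le\dots\le M_m$, and put
$$\chi_{B,i}:=\Big(\prod_{j\in B,\,j<i}M_j\Big)\chi_B .$$
We have
$$\|\chi_{B,i}(v)\|<\frac1{M_i+1}\ \text{ for all }i\in B\quad\Longrightarrow\quad\chi_B(v)=0.\tag{9}$$
Indeed, if $|t|<1/(M_i+1)$, then $M_it$ is farther than $1/(M_i+1)$ from every nonzero integer. If $M_it$ is within $1/(M_j+1)$ of an integer for some $j>i$, that integer must therefore be 0. By induction along $B$, the representative of $\chi_B(v)$ nearest to 0 has modulus less than $1/\prod_{i\in B}M_i$, and so it is 0.

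If $v_i\in A_i-A_i$, then $\|\xi_i\cdot v_i\|\le\alpha_i$ and $v_i$ has norm at most $(1-\epsilon)Mh$. By (9), the event in (b) holds provided that
$$\|\xi_i\cdot v_i-\chi_{B,i}(v)\|<\frac1{M_i+1}-\alpha_i\tag{10}$$
for all blocks $B$, all $i\in B$ and all $v\in\Lambda_B$ of norm at most $Mh$.

**Satisfying (10) simultaneously.** Give each $\Lambda_B$ a basis equal to $h$ times a matrix in the compact set above. The vectors in (10) have bounded coordinates in this basis. Consider the random point
$$(\xi_i\cdot b_i)_{B,\ i\in B,\ b\text{ in the basis of }\Lambda_B},$$
which lies in a torus of constant dimension. Condition (10) holds whenever this point falls in a certain box of constant side length.

Any fixed integer combination of basis vectors is short for large $q$. By Lemma 4(b), the Fourier coefficient of the point's distribution at any fixed nonzero frequency is therefore zero for large $q$, uniformly over the admitted $\theta$. Take a fixed trigonometric minorant, of positive mean, for a box of this size, and translate it to the required position. Its expectation at the random point equals its mean. So (10) has probability bounded away from zero, which proves (b).

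#### Case II

A *colouring* of an $\mathbb F_p$-space assigns colours to some of its points. Its *difference set* consists of the differences of equally coloured points. Call a real vector $(\beta_i)_{i\in B}$ *realizable* if a space of dimension $\beta(B)$ has colourings, one for each $i\in B$, such that:

- the $i$-th colouring uses at most $(1+O(\epsilon))p^{\beta_i}$ colours;
- each colouring covers a fraction $1-O(\epsilon)$ of the space;
- the difference sets have only 0 in common.

Taking products of spaces and colourings adds realizable vectors. A unit vector is realizable without any loss, by one injective colouring of $\mathbb F_p$ and constant colourings for the other users.

**Two users.** We show that for every real $b$ there is a realizable pair $(\beta,\beta')$ with $\beta\equiv b\pmod1$. By the prime number theorem, there are an integer $a\ge1$ and a prime $\lambda>p^a$ with $\lambda-1\le(1+\epsilon)(p^a-1)$. Since $\log_p\lambda$ is irrational, there are arbitrarily large integers $s$ with
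$$p^\beta\le\lambda^s\le(1+\epsilon)p^\beta\quad\text{for some }\beta\equiv b\pmod 1.$$
Let $n=(\lambda^s-1)/(\lambda-1)$ and $\Gamma=(\mathbb F_p^a)^n$.

Embed $\mathbb F_p^a$ in $\mathbb F_\lambda$ as a set. The first colouring is the syndrome for the Hamming code of length $n$ over $\mathbb F_\lambda$. It has at most $\lambda^s$ colours, and distinct points of one colour differ in at least three positions.

Take $\lceil|\Gamma|/\lambda^s\rceil$ points from a largest colour class. Their Hamming balls of radius one in $\Gamma$ are disjoint and cover a fraction at least
$$\frac{1+n(p^a-1)}{1+n(\lambda-1)}\ge\frac1{1+\epsilon}.$$
The second colouring gives each ball its own colour. Points of one colour now differ in at most two positions, so the two difference sets meet only in 0. For large $s$, this realizes $(\beta,an-\beta)$.

**All blocks.** The prescribed residues $r_ie\bmod1$ sum to zero over every block, because $r(B)$ is an integer. Apply the two-user construction to each consecutive pair of users in $B$, taking the partial sums of these residues as $b$ and giving the other users constant colourings. The sum of these vectors is realizable and has the prescribed residues.

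By adding unit vectors, we find constants $\mu_i\ge m+2$, with the prescribed residues, whose restriction to every block $B$ is realizable. Let $\Gamma_B$ be the corresponding space.

Set $G_i=\prod_{B\ni i}\Gamma_B$. In each factor, label the colours of user $i$ by distinct elements of $\mathbb Z/M_i\mathbb Z$, where $M_i\le(1+O(\epsilon))p^{\mu_i}$. Among the points of $G_i$ with all components coloured, let $\Omega_i$ consist of those whose colours sum to the most frequent value. Then $\alpha_i\ge(1-O(\epsilon))p^{-\mu_i}$, which proves (a). Moreover, two points of $\Omega_i$ that differ in only one component have the same colour in that component.

**The random maps.** The $\mathbb F_p$-space $\Lambda_B$ has dimension at least $d(B)-e(|B|-r(B))=\mu(B)$. Summing over supports and using Lemma 1 gives
$$\mathbb E|\Lambda_B|\le p^{\mu(B)}+1+o(1).$$
By Markov's inequality applied to $|\Lambda_B|-p^{\mu(B)}$, the dimension exceeds $\mu(B)$ with probability at most $(1+o(1))p^{-\mu(B)}$. So with probability at least $1/2$, Lemma 4(b) holds and there are isomorphisms $\chi_B:\Lambda_B\to\Gamma_B$ for all blocks. Fix such a $\theta$.

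By Lemma 4(b), the map $(v^B)_{B\ni i}\mapsto\sum_Bv_i^B$ embeds $\prod_{B\ni i}\Lambda_B$ in $\mathbb F_p^{d_i}$. Its image has constant dimension, and $n\mapsto\xi_i\cdot n$ restricts to a uniformly random linear map on that image. Hence, with constant positive probability,
$$\xi_i\cdot v_i=\chi_B(v)\qquad\text{for all }B,\ i\in B,\ v\in\Lambda_B,$$
where the right side is placed in the factor $\Gamma_B$ of $G_i$.

On this event, suppose $v\in\Lambda_B$ has $v_i\in A_i-A_i$ for all $i\in B$. Then $\chi_B(v)$ lies in all the difference sets of $\Gamma_B$, so $v=0$. This proves (b). ∎

### C. Proof of Theorem 2

*Part 1.* The key is a function of $(\mathsf x,\mathsf u_V)$, which is uniform on a set of size $q^n$ for some $n$. As the key is uniform, $|K|$ divides $q^n$ and is therefore a power of the prime $q$. Apply (2).

*Part 2.* Let $\ell=2$. Give each of the $q+1$ one-dimensional spaces of forms to a user, and let one more user observe $\mathsf x$. A partition with $a$ parts of entropy 1 and $b\ge1$ parts of entropy 2 has value $(a+2b-2)/(a+b-1)$ in (1). Thus $C_S=1$.

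Consider two executions $(x,u_V)$ and $(x',u'_V)$ of positive probability with the same transcript. Some user $i$ has $x-x'\in N_i$. In the second execution, replace $u'_i$ by $u_i$. The new execution has positive probability and, by induction on the messages, the same transcript. In it, user $i$ has the same view as in the first execution, and every other user has the same view as in the second. The two original keys therefore agree. So the key is a function of the transcript, and secrecy forces $|K|=1$.

*Part 3.* By Bertrand's postulate, there is a prime $q$ with $2^{m-2}<q<2^{m-1}$. Let the observations be symbols that are uniform subject to $\sum_i\mathsf z_i=0$. Then $C_S=1/(m-1)$ and $\sqrt2<q^{C_S}<2$. By (2), $\kappa=1<\frac34q^{C_S}$. ∎
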